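# The price of avoiding decapitation in Phragmén's and Thiele's election methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** With unordered (approval) ballots, opponents may unseat the leaders of a party by voting for its lesser candidates. We determine the cost of protection against this. A party fixes one voting instruction and wants, for every $\ell$, its first $\ell$ candidates elected whenever it has more than $\Lambda\ell$ Droop quotas, whatever the other voters do. With ordered ballots, $\Lambda=1$ is possible. With unordered ballots and $s$ seats, the best $\Lambda$ is of order $\log\log s$ for Phragmén's method. It is $(1+o(1))\ln s$ for Thiele's optimization and elimination methods, and at least that for his addition method. If the party's voters vote for initial segments of its list, then every neutral method has $\Lambda=\Omega(\log s)$. Without this restriction, we construct for large $s$ an artificial but neutral and proportional method for which $\ell+2$ quotas suffice.

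## 1. Introduction

### 1.1. Background

A party usually cares about which of its candidates are elected, and unordered ballots give it no direct way to say so.

**Example 1.1.** Unordered ballots, 3 seats, Phragmén's method.

| Votes | Ballot |
|---|---|
| 60 | ABC |
| 38 | XYZ |
| 2 | BC |

The seats go to B, X and C. The first party has 60% of the votes, but two outsiders have removed its leader A.

This is called *decapitation*. Janson [6, Section 7] describes how fear of it led to the ordered versions of Phragmén's and Thiele's methods in Sweden. He notes that a party can defend itself by telling different voters to vote for different sets of candidates, that this may cost it seats, and that the difficulty seems largely independent of the election method. He also records two other remedies. One is Phragmén's suggestion to count a party ballot partly as votes for initial segments of the list. The other is a ballot with two groups of names [6, Section 18.1].

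We quantify this discussion. Let $s$ be the number of seats, and measure votes in Droop quotas. Under Phragmén's unordered method, a party with more than $\ell$ quotas elects its first $\ell$ candidates by voting for exactly these [6, Theorem 16.1(i)]. To do so it must know its strength in advance. Under the ordered method, one and the same ballot works for all $\ell$ [6, Theorem 16.1(ii)].

We ask how close a single instruction for unordered ballots can come to this. The *price* $\Lambda$ is the least factor such that, with a suitable instruction, more than $\Lambda\ell$ quotas always elect the first $\ell$ candidates, for every $\ell\le s$.

### 1.2. Results

An instruction is *sincere* if each ballot is an initial segment of the party list, possibly cut into consecutive groups. We write $\lg$ for $\log_2$.

| Method | Instructions | Price | Theorem |
|---|---|---|---|
| Phragmén's unordered method | arbitrary | $\Theta(\log\log s)$ | 3.1, 3.2 |
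| Thiele's optimization and elimination methods | arbitrary | $(1+o(1))\ln s$ | 4.1 |
| Thiele's addition method | arbitrary | $\ge(1-o(1))\ln s$ | 4.1 |
| Any neutral method, at most $r$ groups per ballot | sincere | $\ge\lfloor\lg s\rfloor/(26r)$ | 5.1 |
| The method of Section 6, for large $s$ | arbitrary | $\le3$ | 6.1 |

The main result is the first line. Under Phragmén's method no instruction has bounded price, but the best instructions are exponentially cheaper than any sincere one. The fourth line shows that neither of the historical remedies can give a bounded price, whichever neutral method counts the votes. The last line shows that the restriction to sincere instructions there cannot be removed.

### 1.3. Earlier work

The closest work is Janson's study of thresholds [7], which includes parties that vote tactically. There $\ell$ is fixed, and the strategy may be chosen for that $\ell$. Proportional justified representation (PJR) [3] and the proportionality degree [10] count the representatives of a group without prescribing who they are. Peters [8] studies voters who manipulate to elect more of their own approved candidates. Parties that broadcast an order to their voters appear in [11], for Limited Vote. I know of no earlier bounds on the price.

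Several ideas are borrowed.

- The averaging in Lemma 3.3 is close to Skowron's potential argument [10].
- Superposing renamed copies of an instruction extends the argument of [7, "Theorem" 3.4], and resembles symmetrization for arbitrarily varying channels [4].
- Inequality (4.1) resembles the Kraft-type inequality for priority encoding [1].
- The dimension count in Lemma 6.2 is the linear algebra behind Bondy's theorem [2].

## 2. Assumptions and notation

Let $[m]=\{1,\dots,m\}$ and $H_m=\sum_{i\le m}1/i$. The supply of candidates is unlimited. An *election* gives $v_\sigma\ge0$ votes to each of finitely many ballots $\sigma$. Except in Section 5, a ballot is a finite set of candidates. We allow real numbers of votes, as in [6, Remark 2.2], and normalize by
$$\sum_\sigma v_\sigma=s+1,$$
so that the unit is the Droop quota.

An *election method* assigns to each election one or more possible outcomes, each a set of $s$ candidates. (If fewer than $s$ candidates have votes, the methods below fill the remaining seats arbitrarily.) A method is *neutral* if it commutes with renaming the candidates.

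The party's candidates are $1,\dots,s$, in order of priority. An *instruction* is a probability distribution $\mu$ on finitely many ballots. These ballots may also contain other candidates. We say that *$x$ quotas follow $\mu$* if $v_\sigma\ge x\mu(\sigma)$ for all $\sigma$. The remaining votes are arbitrary and may depend on $\mu$.

For a given method and instruction, let $g(\ell)$ be the supremum of all $x$ for which there is an election where $x$ quotas follow $\mu$ and some possible outcome omits a member of $[\ell]$. Thus $g$ is non-decreasing, and more than $g(\ell)$ quotas guarantee that all of $[\ell]$ are elected. The price is
$$\Lambda:=\inf_\mu\ \max_{\ell\le s}\frac{g(\ell)}{\ell}.$$

For a neutral method, $g(1)\ge1$. Indeed, let $s+1$ renamed copies of the instruction, on disjoint sets of candidates, have one quota each. Then one of the $s+1$ leaders loses.

## 3. Phragmén's unordered method

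We use the formulation with time [6, Remark 3.3].

> **Phragmén's method.** The *age* of a ballot is the time since it was last emptied, or since time $0$ if it has never been emptied. The *power* of a candidate is the sum of $v_\sigma$ times the age of $\sigma$, over the ballots $\sigma$ containing the candidate. When an unelected candidate reaches power $1$, that candidate is elected and these ballots are emptied. Ties are handled one candidate at a time. The first $s$ elected get the seats.

It is convenient to let the process continue after the last seat. An unelected candidate never has power above $1$. At most $(s+1)t$ candidates are elected by time $t$, so *everyone elected before time $1$ gets a seat*.

**Theorem 3.1.** *For Phragmén's method and $s\ge3$, we have $\Lambda\le8\lceil\lg\lg s\rceil$.*

**Theorem 3.2.** *For Phragmén's method, every instruction and every integer $I\ge0$ with $40\cdot8^I\le s$,*
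$$\sum_{i=0}^{I}\frac{2^i}{(i+1)\,g(2^i)}\le162. \tag{3.1}$$
*Consequently, $\Lambda\ge\frac1{162}\ln\ln s-O(1)$.*

### 3.1. An inverse square instruction

Let $k\ge2$ be a power of $2$. Define blocks of integers
$$B_0=[k],\qquad B_i=(2^{i-1}k,\,2^ik]\quad(1\le i\le\lg k).$$

> **The instruction $\nu_k$.** Vote for all of $B_0$ and, for each $i\ge1$, for a uniformly random set of $k/2^i$ names from $B_i$. Omit any name larger than $s$.

Thus a name $j$ between $k$ and $k^2$ is on a proportion of order $(k/j)^2$ of the ballots.

**Lemma 3.3.** *The instruction $\nu_k$ has $g(\ell)\le8\ell$ whenever $k/2\le\ell\le\min(k^2,s)$.*

*Proof.* A name in $B_i$ is on a proportion $q_i$ of the ballots, where $q_0=1$ and $q_i=2^{1-2i}$ for $i\ge1$. Each ballot has fewer than $N_i:=2k/2^i$ names from $B_i$ and the later blocks together. Suppose that $x$ quotas follow $\nu_k$, and put
$$\Delta_i:=\frac{2N_i}{xq_i},\qquad t_i:=\Delta_0+\dots+\Delta_i=\frac{2^{i+2}k}{x},\qquad t_{-1}:=0.$$

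We show by induction that all party candidates in $B_0\cup\dots\cup B_i$ are elected by time $t_i$. Suppose that $j\in B_i$ is not. The earlier blocks are elected by time $t_{i-1}$. Hence, for a party ballot containing $j$, the times at which it is emptied cut $[t_{i-1},t_i]$ into fewer than $N_i$ pieces.

The integral of the age over a piece of length $d$ is at least $d^2/2$. By convexity, the integral over $[t_{i-1},t_i]$ exceeds $\Delta_i^2/(2N_i)$. The integral of the power of $j$ therefore exceeds $xq_i\Delta_i^2/(2N_i)=\Delta_i$. This is impossible, since that power is at most $1$.

Now take the least $i$ with $\ell\le2^ik$. Then $2^ik\le2\ell$, so $t_i\le8\ell/x$. This is less than $1$ when $x>8\ell$. ∎

*Proof of Theorem 3.1.* Divide the party equally between the instructions $\nu_k$ with $k=2^{2^p}$, $0\le p<\lceil\lg\lg s\rceil$. The intervals $[k/2,k^2]$ cover $[s]$. Lemma 3.3 applies to each part, since it makes no assumption on the other votes. ∎

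### 3.2. How an opposition can control the order of election

Fix an instruction $\mu$, a number $x>0$ and a set $R\subseteq[s]$. A *schedule* assigns a time $\tau_j\in[0,2]$ to each $j\in R$. Define
$$\alpha_\sigma(t):=t-\max\bigl(\{0\}\cup\{\tau_i:i\in\sigma\cap R,\ \tau_i<t\}\bigr),\qquad M_j(t):=x\sum_{\sigma\ni j}\mu(\sigma)\alpha_\sigma(t).$$
These are the ages and powers that the party's ballots would have if the candidates in $R$, and no others, were elected on schedule. Call the schedule *safe* if $M_j(t)\le\frac12$ for all $j\in R$ and $t\le\tau_j$.

**Lemma 3.4.** *Suppose that $R\ne\emptyset$, that $40x|R|\le s$, and that $\tau$ is safe. Then there is an election where $x$ quotas follow $\mu$ and no $j\in R$ with $\tau_j=2$ gets a seat, however ties are resolved.*

*Proof.* The opposition uses its own list as a clock. Put
$$y:=4x,\qquad w:=s+1-x-y|R|>\frac{s+1}2,\qquad\delta:=\frac2{s+1}.$$
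Define $z_0:=0$ and
$$z_k:=z_{k-1}+\frac1{w+y\,|\{j\in R:\tau_j>z_{k-1}\}|}.$$
The increments lie in $[\delta/2,\delta)$, so $z_s<2$. Let $K$ be the first index with $z_K\ge2$, and let $k_j$ be the first index with $z_{k_j}\ge\tau_j$. Then $z_{k_j}\le\tau_j+\delta$. Moreover, for $k\ge1$, we have $k\le k_j$ exactly when $\tau_j>z_{k-1}$.

Take new candidates $Z_1,\dots,Z_K$. Besides the party's votes $x\mu$, the election has

- $w$ votes for $\{Z_1,\dots,Z_K\}$;
- $y$ votes for $\{j,Z_1,\dots,Z_{k_j}\}$, for each $j\in R$.

Call the election of $j\in R$ *premature* if it occurs at a time $\le z_{k_j}$. Until the first premature election, induction on $k$ shows that $Z_k$ is elected at time $z_k$. To see this, note that the sets of ballots containing $Z_k$ decrease with $k$, and that all ballots containing $Z_k$ have age $0$ just after time $z_{k-1}$. Their total weight is $1/(z_k-z_{k-1})$. (Candidates $Z_k$ that are on the same ballots may be renamed.)

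Suppose that the first premature election is that of $j$, at time $t$. Put $\varepsilon:=\delta+1/y$, and consider $i\in R$ with $\tau_i<t-\varepsilon$. This candidate was not elected by time $z_{k_i}$. Its $y$ opposition votes alone would give it power $1$ at time $z_{k_i}+1/y$. Hence $i$ was elected in $(\tau_i,\tau_i+\varepsilon]$.

It follows that at time $t$ each party ballot $\sigma$ has age at most $\alpha_\sigma(t')+\varepsilon$, where $t':=\max(t-\varepsilon,0)\le\tau_j$. Elections of candidates outside $R$ can only lower these ages. The opposition ballots containing $j$ have age at most $\delta$. So the power of $j$ is at most
$$M_j(t')+x\varepsilon+y\delta\le\frac12+\frac14+5x\delta<1,$$
since $x\le s/40$. This is a contradiction.

Thus no election is premature, and $Z_1,\dots,Z_s$ are elected before time $2$. A candidate with $\tau_j=2$ is elected only after time $2$. ∎

We next construct safe schedules at random. We use the convention $0/0=0$.

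**Lemma 3.5.** *Suppose that $x>g(\ell)$ and $40x|R|\le s$. There are a random set $S$ and random variables $Y_\sigma\ge0$ with $\mathbb E Y_\sigma\le1$ such that, almost surely, $R\cap[\ell]\subseteq S\subseteq R$, $|S|\le4x$, and*
$$|S|\le8x\sum_\sigma\mu(\sigma)\sqrt{u_\sigma Y_\sigma},\qquad\text{where }u_\sigma:=\frac{|\sigma\cap S|}{|\sigma\cap R|}. \tag{3.2}$$

*Proof.* Let $T_j$, $j\in R$, be independent and uniform on $[0,2]$. Run an auxiliary process on the party's ballots alone. All names in $R$ are initially open. *Closing* $j$ at time $t$ sets $\tau_j=t$ and empties the ballots containing $j$. An open name $j$ is closed when the first of the following occurs:

- (a) its power reaches $\frac12$ before time $2$;
- (b) $j>\ell$ and the time is $T_j$;
- (c) the time is $2$.

Simultaneous closings are handled one at a time, updating the powers after each. Let $S$ be the set of names closed by (a).

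The resulting schedule is safe. If some $j\in R\cap[\ell]$ were not in $S$, then $\tau_j=2$, and Lemma 3.4 would give $x\le g(\ell)$. Hence $R\cap[\ell]\subseteq S$, and every $j\in R\setminus S$ is closed at time $T_j$. Each member of $S$ uses power $\frac12$, and the total power produced is $2x$. So $|S|\le4x$.

Fix a ballot $\sigma$ with $N:=|\sigma\cap R|\ge1$, and let $b:=|\sigma\cap S|$. The points $T_j$, $j\in\sigma\cap R$, cut $[0,2]$ into $N+1$ gaps. The sum $G$ of their squared lengths has expectation $8/(N+2)$. Put $Y_\sigma:=NG/8$. (If $N=0$, put $Y_\sigma:=0$.)

The $N-b$ points $T_j$ with $j\in(\sigma\cap R)\setminus S$ cut $[0,2]$ into coarser intervals, and $\sigma$ is emptied at each of these points. The power that $\sigma$ gives to members of $S$ is therefore accumulated within at most $b$ of the coarser intervals. These contain at most $b$ further points $T_j$, so they consist of at most $2b$ gaps. By the Cauchy–Schwarz inequality, their total length is at most
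$$\sqrt{2bG}=4\sqrt{u_\sigma Y_\sigma}.$$
Multiplying by $x\mu(\sigma)$ and summing over $\sigma$ bounds $|S|/2$, which gives (3.2). ∎

### 3.3. The lower bound

The idea is that a ballot with $n$ names contributes little at positions far below $\sqrt n$, and at most about $\ln n$ in total to the ratios $u_\sigma$ at all later positions.

*Proof of Theorem 3.2.* Let $m:=2^I$ and
$$J:=\{i:0\le i\le I,\ g(2^i)<4^i\}.$$
The terms in (3.1) with $i\notin J$ sum to at most $2$. For $i\in J$, put $x_i:=\min(2g(2^i),4^i)$. These numbers are non-decreasing, $x_i>g(2^i)$, and $40x_im\le s$.

Go through $i\in J$ in increasing order. Apply Lemma 3.5, with new randomness each time, to $\ell=2^i$, $x=x_i$ and
$$R_i:=[m]\setminus\bigcup_{h\in J,\ h<i}S_h.$$
This gives disjoint sets $S_i$ with $|S_i|\le4\cdot4^i$, and variables $u_{\sigma,i}$ and $Y_{\sigma,i}$. All sums below are over indices in $J$.

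The sets $S_h$ with $h\le i$ cover $[2^i]$, so
$$\sum_{h\le i}|S_h|\ge2^i\ge\sum_{h\le i}2^{h-1}.$$
The weights $1/((i+1)x_i)$ are decreasing. Summation by parts and (3.2) therefore give
$$\sum_i\frac{2^{i-1}}{(i+1)x_i}\le\sum_i\frac{|S_i|}{(i+1)x_i}\le8\sum_\sigma\mu(\sigma)\sum_i\frac{\sqrt{u_{\sigma,i}Y_{\sigma,i}}}{i+1}. \tag{3.3}$$

We claim that the last inner sum has expectation at most $5$ for every $\sigma$. Let $n:=|\sigma\cap[m]|$, which we may assume is positive. Let $i_0\ge0$ be the least integer with $n\le8\cdot4^{i_0}$.

*Terms with $i<i_0$.* Here $n>8\cdot4^{i_0-1}\ge8\cdot4^i$, while fewer than $2\cdot4^i$ names have been removed before stage $i$. Hence $|\sigma\cap R_i|\ge n/2$, and
$$u_{\sigma,i}\le\frac{8\cdot4^i}{n}\le4^{\,i-i_0+1}.$$
Since $\mathbb E\sqrt{Y_{\sigma,i}}\le1$, these terms contribute at most $2$.

*Terms with $i\ge i_0$.* If a stage reduces the number of remaining names on $\sigma$ from $N$ to $N'$, then $u_{\sigma,i}=(N-N')/N\le H_N-H_{N'}$. Thus
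$$\sum_iu_{\sigma,i}\le H_n\le4(i_0+1).$$
Also,
$$\mathbb E\sum_{i\ge i_0}\frac{Y_{\sigma,i}}{(i+1)^2}\le\frac2{i_0+1}.$$
By the Cauchy–Schwarz and Jensen inequalities, these terms contribute at most $\sqrt8<3$. This proves the claim.

Taking expectations, the left side of (3.3) is at most $40$. Since $x_i\le2g(2^i)$, the terms in (3.1) with $i\in J$ sum to at most $160$. This proves (3.1).

Finally, if $g(\ell)\le\lambda\ell$ for all $\ell$, then (3.1) gives $\lambda\ge H_{I+1}/162$. Take $I=\lfloor\log_8(s/40)\rfloor$. ∎

**Remark 3.6.** The attack needs few votes across party lines. Only $4x|R|\le4\cdot8^I$ quotas of the opposition vote for any of the party's candidates. Choosing $8^I$ of order $\sqrt s$ makes this a vanishing proportion of the electorate, and changes only the $O(1)$ term in the theorem.

## 4. Thiele's unordered methods

We recall the three methods from [6, Section 4].

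> **Optimization.** Elect a set $\mathcal E$ of $s$ candidates maximizing $\sum_\sigma v_\sigma H_{|\sigma\cap\mathcal E|}$.
>
> **Addition.** If $\mathcal E$ has been elected so far, elect next a candidate $j$ with the largest count $\sum_{\sigma\ni j}v_\sigma/(1+|\sigma\cap\mathcal E|)$.
>
> **Elimination.** If the set $\mathcal C$ of remaining candidates has more than $s$ members, eliminate a candidate $j$ with the smallest count $\sum_{\sigma\ni j}v_\sigma/|\sigma\cap\mathcal C|$.

For these methods, no instruction is asymptotically better than splitting the party into voters with one name each.

**Theorem 4.1.** *For each of Thiele's three methods, every instruction and every $m\le s$,*
$$\sum_{\ell=1}^m\frac1{g(\ell)}\le\frac{s+mH_m}{s+1}. \tag{4.1}$$
*Consequently, $\Lambda\ge\ln s-O(\ln\ln s)$. For the optimization and elimination methods, also $\Lambda\le H_s$.*

*Proof.* For $\ell\le m$, let
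$$c_\ell:=\sum_{\sigma\ni\ell}\frac{\mu(\sigma)}{|\sigma\cap[m]|},\qquad\text{so that}\qquad\sum_{\ell\le m}c_\ell\le1.$$
Fix $\ell$. Choose $s$ *rivals* $j_1,\dots,j_s$. The first $m-1$ are the members of $[m]\setminus\{\ell\}$ in some order, and the others are new candidates. Put
$$d_k:=\sum_{\sigma\ni\ell}\frac{\mu(\sigma)}{1+|\sigma\cap\{j_1,\dots,j_{k-1}\}|}.$$
Then $d_k\ge c_\ell$, with equality for $k\ge m$.

Take the order uniformly at random, and consider $\sigma\ni\ell$ with $|\sigma\cap[m]|=n$. As $k$ runs through $[m]$, the denominator takes each of the values $1,\dots,n$ on average $m/n$ times. Hence $\mathbb E\sum_{k\le m}d_k\le mH_mc_\ell$. We can therefore fix an order with
$$D:=\sum_{k=1}^sd_k\le(s-m+mH_m)\,c_\ell.$$

Suppose that $x(1+D)<s+1$. Distribute the opposition's $s+1-x$ votes so that each ballot $\{j_k\}$ gets more than $xd_k$. Then $\ell$ loses under all three methods.

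- *Addition.* In each round some rival is unelected. If $j_k$ is the first one, then $\ell$ has count at most $xd_k$, and $j_k$ has more.
- *Optimization.* A set of $s$ candidates containing $\ell$ omits a rival. Replacing $\ell$ by the first omitted rival strictly increases the objective.
- *Elimination.* While $\ell$ and all rivals remain, $\ell$ has count at most $xc_\ell$, and every rival has more. So $\ell$ is the first of these $s+1$ candidates to be eliminated.

Thus $1/g(\ell)\le(1+D)/(s+1)$, and summing over $\ell$ gives (4.1). With $m=\lfloor s/\ln^2s\rfloor$ we obtain $\Lambda\ge H_m/(1+O(1/\ln s))=\ln s-O(\ln\ln s)$.

For the upper bound, let $\mu(\{j\})=1/(jH_s)$ for $j\le s$. If $x>\ell H_s$, then each $j\le\ell$ has more than one quota of single-name votes. In any set $\mathcal C$ of at least $s+1$ candidates, the elimination counts sum to at most $s+1$. So if $j\in\mathcal C$, another member has a smaller count than $j$. Hence $j$ is never eliminated.

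For the optimization method, suppose that $j\notin\mathcal E$, and take $\mathcal C=\mathcal E\cup\{j\}$. The count of a member is exactly the decrease in the objective when it is removed. So some exchange of $j$ for a member of $\mathcal E$ improves $\mathcal E$. ∎

## 5. Sincere instructions and ballots with groups

We now allow a ballot to be a sequence of at most $r$ disjoint groups of names, with no order inside a group, as in [6, Sections 18.1–18.2]. The case $r=1$ gives unordered ballots.

A ballot is *sincere* if its groups are $(0,c_1],(c_1,c_2],\dots$ for some *cuts* $0<c_1<c_2<\dots\le s$. An instruction is sincere if all its ballots are. Phragmén's suggestion mentioned in Section 1.1 amounts to a sincere instruction with $r=1$.

**Theorem 5.1.** *Consider any neutral method for ballots with at most $r$ groups. Every sincere instruction satisfies*
$$\sum_{i=1}^{\lfloor\lg s\rfloor}\frac{2^i}{g(2^i)}\le26r,\qquad\text{and hence}\qquad\max_{\ell\le s}\frac{g(\ell)}\ell\ge\frac{\lfloor\lg s\rfloor}{26r}.$$

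*Proof.* Fix a power of two $\ell$ with $2\ell\le s$, and a power of two $M$ with $s<M\ell\le2s$. Take disjoint ordered blocks $F,D_1,\dots,D_M$ of $\ell$ candidates each. Place $D_1,\dots,D_M$ at the leaves of a complete binary tree.

For each leaf $a$, form a list as follows. Begin with $F$ and $D_a$. Continue with the other blocks, in increasing order of the height of their lowest common ancestor with $a$, and from left to right when the heights are equal. Keep the first $s$ names.

All these lists agree in their first $\ell$ positions. If two leaves have a common ancestor of height $t$, then their lists have the same *set* of first $c$ names whenever $(2^t+1)\ell\le c\le s$.

Apply a sincere ballot $\sigma$ to each of the $M$ lists, and count the different ballots obtained. If $\sigma$ has no cut above $\ell$, there is only one. Otherwise let $c$ be its first cut above $\ell$.

- If $c<2\ell$, there are at most $M\le4s/c$.
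- If $c\ge2\ell$, take the largest $t$ with $(2^t+1)\ell\le c$. Then $c<3\cdot2^t\ell$, and there are at most $M/2^t\le6s/c$.

For each $\sigma$, give $x\mu(\sigma)$ votes to each of the ballots obtained from it. This uses at most $x(1+6s\theta_\ell)$ votes, where
$$\theta_\ell:=\sum_\sigma\mu(\sigma)\sum_{\substack{c\text{ a cut of }\sigma\\ c>\ell}}\frac1c.$$
Take $x=(s+1)/(1+6s\theta_\ell)$, and cast any remaining votes arbitrarily. For each of the $M$ lists, $x$ quotas now follow the correspondingly renamed instruction.

Each of the $M\ell>s$ candidates in the blocks $D_a$ is among the first $2\ell$ of some list, and one of them must lose. By neutrality, $x\le g(2\ell)$. Hence
$$\frac{2\ell}{g(2\ell)}\le\frac{2\ell}{s+1}+12\ell\theta_\ell.$$
Sum over $\ell$. The first terms sum to at most $2$. The powers of two below a cut $c$ sum to less than $2c$, so the second terms sum to at most $24r$. ∎

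**Remark 5.2.** Together with $g(1)\ge1$, this gives the right order $1+(\log s)/r$ for all $r$. Consider Phragmén's method for ballots with groups [6, Section 18.2], where a ballot counts only for the first group that still has an unelected name.

Suppose that $x$ quotas use a sincere ballot with a cut at $c$. While $[c]$ is not fully elected, they have spent power at most $c-1$ and hold unused power at most $1$. So $x>c$ suffices to elect $[c]$ before time $1$.

Now distribute the cuts $\min(2^i,s)$, $0\le i\le\lceil\lg s\rceil$, over $L:=\lceil(1+\lceil\lg s\rceil)/r\rceil$ ballots, and divide the party equally between them. Then $g(\ell)\le2L\ell$ for all $\ell$.

## 6. A method that resists decapitation

The preceding results might suggest that every neutral method with unordered ballots has unbounded price. This is false. A party can encode its order in the pattern formed by its ballots, and no opposition can forge enough competing patterns to crowd it out.

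**Theorem 6.1.** *For all sufficiently large $s$, there are a neutral method with unordered ballots and an instruction, using only the party's $s$ candidates, such that:*

1. *$g(\ell)\le\ell+2$ for every $\ell\le s$.*
2. *If more than $\ell$ quotas of voters have $\ell$ candidates in common, then at least $\ell$ elected candidates appear on their ballots. (This is PJR with the Droop quota.)*
3. *If any two different ballots are disjoint, the method agrees with Phragmén's. In particular, it reduces to D'Hondt's method for party lists.*

Let $n:=s^9$. A *key* is a sequence $\beta_1,\dots,\beta_n$ of subsets of $[s]$. The corresponding instruction is to vote for $\beta_k$, with $k$ uniform in $[n]$.

A *list* is an injection $\pi$ from $[s]$ to the candidates. In a given election, a candidate is *secured* if it equals $\pi(\ell)$ for some list $\pi$ and position $\ell$ with
$$v_{\pi(\beta_k)}\ge\frac{\ell+2}{n}\qquad\text{for all }k\in[n]. \tag{6.1}$$

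**Lemma 6.2.** *For large $s$, a uniformly random key has the following property with probability $1-o(1)$. In every election, every nonempty set $C$ of at most $s+1$ secured candidates satisfies*
$$\sum_{\sigma:\ \sigma\cap C\ne\emptyset}v_\sigma>|C|. \tag{6.2}$$

*Proof.* A *configuration* consists of $N\le s+1$ pairs $(\pi_a,\ell_a)$ such that the candidates $\pi_a(\ell_a)$ are distinct. Let $C$ be the set of these candidates. A configuration involves at most $s(s+1)$ candidates, so up to renaming there are $e^{O(s^2\log s)}$ configurations.

Fix one. For $\beta\subseteq[s]$ and $0\le t\le s$, define
$$\mathcal D_t(\beta):=\{\pi_a(\beta):\ell_a\ge t,\ \pi_a(\beta)\cap C\ne\emptyset\},\qquad F(\beta):=\sum_{t=0}^s|\mathcal D_t(\beta)|.$$
Then $0\le F\le(s+1)^2$, and
$$F(\beta)=\sum_{\sigma\in\mathcal D_0(\beta)}\bigl(1+\max\{\ell_a:\pi_a(\beta)=\sigma\}\bigr). \tag{6.3}$$

*The mean of $F$.* Let $\beta$ be uniformly random, and let $\beta^t$ be the symmetric difference of $\beta$ and $[t]$. The sets $\pi_a(\beta^{\ell_a})$ and $\pi_a(\beta^{\ell_a-1})$ differ exactly in the candidate $\pi_a(\ell_a)$. Each of them either misses $C$ or belongs to $\bigcup_t\mathcal D_t(\beta^t)$.

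Hence the indicator vectors of the sets in this union, restricted to $C$, span $\mathbb R^C$. In particular, $\sum_t|\mathcal D_t(\beta^t)|\ge N$. Each $\beta^t$ is uniform, so $\mathbb EF(\beta)\ge N$.

By Hoeffding's inequality [5], the bound
$$\frac1n\sum_kF(\beta_k)\ge N-\frac1{4s} \tag{6.4}$$
fails with probability at most $\exp\bigl(-n/(8s^2(s+1)^4)\bigr)=e^{-\Omega(s^3)}$.

*Coincidences.* Call an index $k$ *repeated* if $\pi_a(\beta_k)=\pi_b(\beta_{k'})$ for some $a,b$ and some $k'<k$. Given $\beta_1,\dots,\beta_{k-1}$, this has probability at most $(s+1)^2n2^{-s}$. So the probability of at least $s^2$ repeated indices is at most
$$\bigl((s+1)^2n^22^{-s}\bigr)^{s^2}=e^{-\Omega(s^3)}.$$

By a union bound, with probability $1-o(1)$ every configuration satisfies (6.4) and has fewer than $s^2$ repeated indices. Fix such a key.

*Counting votes.* Given a set $C$ as in the statement, choose for each member a pair $(\pi_a,\ell_a)$ satisfying (6.1). The families $\mathcal D_0(\beta_k)$ for non-repeated $k$ are pairwise disjoint. Moreover, $\ell+2\ge\frac{s+2}{s+1}(\ell+1)$ for $\ell\le s$. By (6.1), (6.3) and (6.4), the left side of (6.2) is at least
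$$\frac{s+2}{s+1}\Bigl(N-\frac1{4s}-\frac{s^2(s+1)^2}n\Bigr)\ge\frac{s+2}{s+1}\Bigl(N-\frac1{2s}\Bigr)>N.\qquad∎$$

Fix a key as in the lemma that also contains two different sets with a common element. A random key does so with probability $1-o(1)$.

The total vote is $s+1$, so (6.2) shows that at most $s$ candidates are secured. By (6.2) and the max-flow min-cut theorem, one unit of load for each secured candidate can be distributed over the ballots containing it, so that the total load $\lambda_\sigma$ per vote is at most $1$. The load vectors obtainable in this way form a compact convex set. Among them, a unique one minimizes $\sum_\sigma v_\sigma\lambda_\sigma^2$, where we consider only ballots with $v_\sigma>0$.

> **The keyed method.** Elect all secured candidates, and take the minimizing loads $\lambda_\sigma$. Fill the remaining seats by Phragmén's method, except that ballot $\sigma$ keeps age $0$ until time $\lambda_\sigma$.

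*Proof of Theorem 6.1.* The method is neutral, because (6.1) allows all lists and the loads are unique.

If $\ell+2$ quotas follow the instruction, then all of $[\ell]$ are secured. This proves (1). If different ballots are disjoint, then nobody is secured, by the choice of key. This proves (3); see [6, Section 11] for the reduction to D'Hondt's method.

For (2) we use the usual load argument, as in [6, Theorem 16.1]. Suppose that the group has $x>\ell$ quotas, but that at most $\ell-1$ elected candidates appear on its ballots. Then one of its common candidates is unelected.

Let $t$ be the time when the last seat is filled, with $t=0$ if all seats go to secured candidates. Count power spent in the second phase as additional load. The group carries load at most $\ell-1$, and its unused power is at most $1$. For each vote, load plus unused power is at least $t$. Hence $xt\le\ell$, and so $t<1$.

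Every vote therefore carries load at most $\max(\lambda_\sigma,t)\le1$. But at least $s+1-\ell$ elected candidates are paid for entirely by the other voters, who have fewer than $s+1-\ell$ quotas. This is a contradiction. ∎

Some additive loss is unavoidable, so exact imitation of the ordered method is impossible.

**Theorem 6.3.** *For every neutral method with unordered ballots, every instruction and $s\ge2$,*
$$\frac3{g(1)}+\frac1{g(2)}\le3+\frac4s.$$
*In particular, if $s\ge122$, then $g(\ell)>\ell+\frac16$ for $\ell=1$ or $\ell=2$.*

*Proof.* Let $q_j$ be the probability that a ballot contains $j$, and let $q\ge q_1+q_2-1$ be the probability that it contains both $1$ and $2$.

Make $s+1$ copies of the instruction by replacing $j\in\{1,2\}$ with $s+1$ different new candidates. Ballots without $j$ are common to all copies. So $x(1+sq_j)$ votes suffice for $x$ quotas to follow each copy. One of the new candidates loses, and hence $1/g(j)\le q_j+1/s$.

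Next, $x(2-q)$ votes suffice for $x$ quotas to follow both the instruction and its copy with $1$ and $2$ interchanged. Take $\lceil(s+1)/2\rceil$ such pairs on disjoint sets of candidates. They have at least $s+1$ leaders, one of whom loses. This gives $2/g(1)\le2-q+2/s$.

Adding the three inequalities proves the first claim. The second follows from $\frac{18}7+\frac6{13}=3+\frac3{91}$. ∎

## 7. Some conclusions

In the worst case, the cost of avoiding decapitation depends strongly on the election method. It is unbounded for all four classical methods with unordered ballots, but exponentially smaller for Phragmén's method than for Thiele's. With sincere instructions, a bounded price requires ballots with at least of order $\log s$ groups, whichever neutral method is used.

These statements are asymptotic, and the constants have not been optimized. For parliaments of realistic size, single-name ballots give a better guarantee under Phragmén's method than Theorem 3.1 does, namely $H_s$.

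The keyed method shows only that no general impossibility theorem exists. We do not claim that it is monotone, house monotone or efficiently computable, and it would be interesting to know whether a method with these properties can have bounded price. We have also not determined the price of Thiele's addition method beyond the lower bound, or that of the Method of Equal Shares [9].
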